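# A solution index for weakly monotone quasivariational inclusions with moving constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an integer-valued index for a class of quasivariational inclusions on weakly compact convex subsets of Banach spaces, and deduce that these problems are solvable. The constraint map is Mosco continuous. The defining function is Lipschitz, is convex in the test point, satisfies a one-sided inequality along segments, and may have a further, completely continuous dependence on the state. Solution sets may fail to be convex or weakly closed. Nevertheless, the index is additive and homotopy invariant, and it detects exact solutions. The results apply to quasivariational inequalities whose operators have noncompact values, in two cases: bounded, hemicontinuous, weakly monotone operators, and operators that are Lipschitz, weakly quasimonotone and bounded away from zero near the domain. Consequences are given for vector problems, fixed points and traffic networks.

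**Keywords** Quasivariational inclusions · Quasiequilibrium problems · Solution index · Weak monotonicity · Mosco continuity · Fixed points · Traffic networks

**Mathematics Subject Classification** 49J40 · 47H11 · 47H04 · 90B20

## 1 Introduction

Quasivariational inclusions contain equilibrium problems and variational inequalities whose constraint sets depend on the state. Hai, Khanh and Quan [8] proved a general existence theorem for them. It requires the states satisfying an auxiliary inclusion at a fixed test point to form a closed set, in the topology that provides compactness. They also set out to recover from it the theorems of Lee and Kum [12] on pseudomonotone vector problems, where the topology is the weak one.

Weak closedness is a severe condition there. If $C$ is a closed convex cone with interior in a Banach space $Y$, then $Y\setminus-\operatorname{int}C$ is weakly closed only if $C$ contains a subspace of finite codimension.

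Other approaches need similar properties. The results of [3,4] on quasiequilibria concern sets that are compact in a norm or metric topology. In the monotone theory [10,16], one freezes the state in the constraint and applies a fixed-point theorem to the solution map, which has convex values and a weakly closed graph. Degree theories for operators of monotone type [2] also pass to weak limits of approximate solutions.

These properties are lost for a natural class of set-valued operators. An operator $T$ is *weakly monotone* if, for all $x,y$ and each $t\in T(x)$, *some* $t'\in T(y)$ satisfies $\langle t'-t,y-x\rangle\ge0$. Conditions of this type arise in vector problems, in one-sided Lipschitz inclusions, and for nonexpansive multifunctions. The published results known to us add compactness or weak continuity hypotheses; see [5,11,12], [20] and [13,14], respectively. Without such hypotheses, neither an average nor a weak limit of solutions need be a solution (Example 3.1). Moreover, solvability of every frozen problem, together with upper semicontinuous data, does not give solvability of the coupled one (Example 2.1).

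Our aim is to show that a Leray–Schauder theory nevertheless exists for such problems, with moving constraints and in arbitrary Banach spaces. Under assumptions (A1)–(A4) below, we attach to each weakly closed set without solutions a completely continuous map having no fixed point on that set. This map is unique up to homotopy, and its fixed point index counts solutions.

Two ideas in the construction are borrowed. The use of a minimal weakly compact set and of a piece of small diameter comes from the Namioka–Asplund proof of Ryll-Nardzewski's theorem [18]. The function controlling our deformation is modelled on the Lyapunov functions of best-response dynamics [9] and of dual averaging [19].

The remainder of this section contains the problem and the tools. Section 2 establishes the index, and Sect. 3 presents applications.

Let $X$ be a real Banach space and $A\subseteq X$ be nonempty, convex and weakly compact. For subsets of $A$, the words open, closed, closure and boundary refer to the *weak* topology of $A$. Closed norm balls are denoted by $B(a,\rho)$. A map is *completely continuous* if it is continuous from the weak to the norm topology. For $S:A\to2^A$ and $f:A\times A\times A\to\mathbb R$, we consider the problem

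(P) Find $\bar x\in S(\bar x)$ such that $f(\bar x,\bar x,y)\in\mathbb R_+$ for all $y\in S(\bar x)$.

We call $(f,S)$ *admissible* if the following hold for some $L\ge1$.

- **(A1)** $S$ has nonempty closed convex values and is Mosco continuous. That is, if $u_n\rightharpoonup u$, then weak limits of sequences $y_n\in S(u_n)$ lie in $S(u)$, and each point of $S(u)$ is the norm limit of such a sequence.
- **(A2)** $f(u,x,\cdot)$ is convex, $f(u,x,x)=0$, and
$$|f(u,x,y)-f(u,x',y')|\le L(\|x-x'\|+\|y-y'\|).$$
- **(A3)** If $u_n\rightharpoonup u$, then $f(u_n,\cdot,\cdot)\to f(u,\cdot,\cdot)$ uniformly.
- **(A4)** For all $u,x,y\in A$ and $s\in[0,1]$,
$$f(u,x+s(y-x),y)\ge(1-s)f(u,x,y)-Ls\big(\|y-x\|\,|f(u,x,y)|+s\big).$$

No weak semicontinuity is assumed in the second variable.

Let $\Lambda\subseteq[0,1]$ be closed. Admissible pairs $(f_\lambda,S_\lambda)$, $\lambda\in\Lambda$, form a *continuous family* if they have a common $L$ and the convergences in (A1) and (A3) hold for $S_{\lambda_n}(u_n)$ and $f_{\lambda_n}(u_n,\cdot,\cdot)$ whenever $\lambda_n\to\lambda$ and $u_n\rightharpoonup u$.

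We use the following results.

**Theorem 1.1** *Let $K$ be a weakly compact subset of a Banach space, with its weak topology.*

(a) (Eberlein–Šmulian) *$K$ is sequentially compact, and each point in the closure of a subset of $K$ is the limit of a sequence from that subset.*

(b) ([15]) *Let a multifunction from $K$ into a Banach space be lower semicontinuous, with nonempty closed convex values. Then each continuous selection on a closed, possibly empty, subset of $K$ extends to a continuous selection on $K$.*

(c) ([17]) *The points at which the identity of $K$ is continuous into the norm topology are dense in $K$.*

(d) ([22]) *The closed linear span of $K$ has an equivalent locally uniformly convex norm $|\cdot|$. In particular, $|\cdot|^2$ is strictly convex, and $z_n\rightharpoonup z$ together with $|z_n|\to|z|$ implies $z_n\to z$.*

By (a), closedness and semicontinuity on $K$ can be checked with sequences.

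Three further tools are standard. Ekeland's principle [6] says that a bounded continuous function $\varphi$ on a nonempty complete metric space has a point $p$ with $\varphi(q)>\varphi(p)-\frac12d(p,q)$ for all $q\ne p$. The minimax theorem [21] gives $\inf_{d\in D}\max_{t\in T}\langle t,d\rangle=\max_{t\in T}\inf_{d\in D}\langle t,d\rangle$ for convex $D\subseteq X$ and weak\* compact convex $T\subseteq X^*$. Finally, $i(\zeta,O)$ denotes the fixed point index [7] of a compact map $\zeta:A\to A$ on a relatively norm open set $O$ with no fixed point on its norm boundary. This index is additive, is homotopy invariant, and depends only on boundary values. It vanishes if $O$ contains no fixed point, and $i(\zeta,A)=1$.

## 2 The main result

**Theorem 2.1** *To each admissible pair $(f,S)$ and each open set $O\subseteq A$ whose boundary $\partial O$ contains no solution of* (P)*, one can assign an integer $\operatorname{ind}(f,S,O)$ with the following properties.*

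(i) *If $\operatorname{ind}(f,S,O)\ne0$, then $O$ contains a solution.*

(ii) *$\operatorname{ind}(f,S,A)=1$. In particular,* (P) *has a solution.*

(iii) *If $O_1,O_2\subseteq O$ are disjoint open sets whose union contains all solutions in $O$, then*
$$\operatorname{ind}(f,S,O)=\operatorname{ind}(f,S,O_1)+\operatorname{ind}(f,S,O_2).$$

(iv) *If no problem of a continuous family $(f_\lambda,S_\lambda)$, $\lambda\in[0,1]$, has a solution on $\partial O$, then $\operatorname{ind}(f_\lambda,S_\lambda,O)$ is constant.*

(v) *In a continuous family, let $\lambda_n\to\lambda_0$, and let $\operatorname{ind}(f_{\lambda_0},S_{\lambda_0},O)$ be defined and nonzero. Then, along a subsequence, the problems with parameters $\lambda_n$ have solutions in $O$ that converge weakly to a solution for $\lambda_0$.*

After rescaling the norm and changing $L$, we may assume that $\operatorname{diam}A\le1$. Then $|f|\le L$.

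A *selection* will mean a completely continuous selection of $S$. By (A1) and Theorem 1.1(b), selections on closed sets extend to $A$. The set $E=\{u\in A\mid u\in S(u)\}$ is closed. For a selection $\zeta$ on $A$, put
$$N(\zeta)=\{u\in E\mid f(u,\zeta(u),u)\le0\}.$$

If $u_n\rightharpoonup u$, the continuous convex functions $f(u_n,\zeta(u_n),\cdot)$ converge uniformly to $f(u,\zeta(u),\cdot)$. Consequently,
$$(u,y)\mapsto f(u,\zeta(u),y)\quad\text{is weakly lower semicontinuous.}\tag{1}$$
Thus $N(\zeta)$ is closed. It contains all fixed points of $\zeta$. We say that $\zeta$ *separates on* a set if that set misses $N(\zeta)$.

For $\tau\ge0$, define
$$\alpha(\tau)=e^{(1+L)\tau},\qquad\beta(\tau)=\exp\big(\tau/2-L(1-e^{-\tau})\big),\qquad\psi_\tau(v)=\max\{\alpha(\tau)v,\beta(\tau)v\}.$$
The function $\psi_\tau$ is convex and increasing. It equals $\alpha(\tau)v$ for $v\ge0$ and $\beta(\tau)v$ for $v\le0$. Also $\psi_0(v)=v$, and $\beta(\tau)\to\infty$ as $\tau\to\infty$.

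The first lemma moves a selection towards a small ball while keeping a lower estimate for $f$.

**Lemma 2.1** *Let $a\in A$ and $0<\rho\le1/(4L)$. Let $M\subseteq E\cap B(a,\rho/2)$ be nonempty and closed, and put $W(u)=S(u)\cap B(a,\rho)$. Let $\zeta_0$ be a selection on $M$, let $\chi:M\to[0,1]$ be weakly continuous, and let $\pi(v)=\max_{j\le k}|\ell_j(v)|$ with $\ell_j\in X^*$.*

*For any $\Theta,\gamma>0$, there is a selection $\zeta$ on $M$, equal to $\zeta_0$ where $\chi=0$, such that for all $u\in M$ and $y\in W(u)$,*
$$\operatorname{dist}(\zeta(u),W(u))\le e^{-\Theta\chi(u)},\tag{2}$$
$$\psi_{\Theta\chi(u)}\big(f(u,\zeta(u),y)\big)+\pi(y-u)\ge\inf_{z\in W(u)}\big[f(u,\zeta_0(u),z)+\pi(z-u)\big]-\gamma.\tag{3}$$

*Proof* Take a norm $|\cdot|$ as in Theorem 1.1(d), scaled so that $|y|\le1$ on $A$. For $u\in M$, $x,y\in A$ and $\tau\in[0,\Theta]$, set
$$J(u,x,\tau,y)=\psi_\tau(f(u,x,y))+\pi(y-u)+\tfrac\gamma2|y|^2,\qquad\Phi(u,x,\tau)=\min_{y\in W(u)}J(u,x,\tau,y).$$
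Let $\kappa$ be a sufficiently large constant depending only on $L$ and $\Theta$. Then $J$ and $\Phi$ are $\kappa$-Lipschitz in $x$ and in $\tau$.

*Step 1.* Let $x,z\in A$ with $\|z-x\|\le2\rho+e^{-\tau}$, and let $0\le h\le\min\{1,\Theta-\tau\}$. We claim that
$$J(u,x+h(z-x),\tau+h,z)\ge J(u,x,\tau,z)-\kappa h^2.\tag{4}$$
Write $v=f(u,x,z)$ and $v_h=f(u,x+h(z-x),z)$. If $v\ge0$, then (A4) gives
$$\psi_{\tau+h}(v_h)\ge\alpha(\tau+h)\big[(1-(1+L)h)v-Lh^2\big].$$
If $v<0$, then (A4) and $L\|z-x\|\le\frac12+Le^{-\tau}$ give
$$\psi_{\tau+h}(v_h)\ge\beta(\tau+h)\big[\big(1-(\tfrac12-Le^{-\tau})h\big)v-Lh^2\big].$$
Since $\alpha'/\alpha=1+L$ and $\beta'/\beta=\frac12-Le^{-\tau}$, the terms of first order in $h$ cancel in both cases. This proves (4).

*Step 2.* Let $\mathcal P$ be the set of pairs $(t,\zeta)$, where $t\in[0,\Theta]$ and $\zeta$ is a selection on $M$ equal to $\zeta_0$ where $\chi=0$, such that for all $u\in M$,
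$$\operatorname{dist}(\zeta(u),W(u))\le e^{-t\chi(u)},\qquad\Phi(u,\zeta(u),t\chi(u))\ge\Phi(u,\zeta_0(u),0)-\frac{\gamma t}{2\Theta}.$$
This set contains $(0,\zeta_0)$ and is complete for the metric $\max\{|t-t'|,\|\zeta-\zeta'\|_\infty\}$. Apply Ekeland's principle to the function $-t$. We obtain $(t,\zeta)\in\mathcal P$ for which there is no $(t+s,\zeta')\in\mathcal P$ with $s>0$ and $\|\zeta'-\zeta\|_\infty\le s$.

If $t=\Theta$, then (2) and (3) follow, because $0\le|y|^2\le1$. Suppose therefore that $t<\Theta$.

*Step 3.* The function $J_u=J(u,\zeta(u),t\chi(u),\cdot)$ has a unique minimizer $y(u)$ on $W(u)$. We show that
$$u_n\rightharpoonup u,\quad z_n\in W(u_n),\quad J_{u_n}(z_n)-\min_{W(u_n)}J_{u_n}\to0\quad\Longrightarrow\quad z_n\to y(u).\tag{5}$$

The point $u\in W(u)$ lies in the interior of $B(a,\rho)$. Hence such points are norm dense in $W(u)$, and (A1) shows that $W$ is Mosco continuous on $M$. Also $J_{u_n}\to J_u$ uniformly on $A$. These two facts give
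$$\limsup J_u(z_n)\le J_u(y(u)).$$
Every weak subsequential limit of $(z_n)$ therefore minimizes $J_u$ on $W(u)$, so $z_n\rightharpoonup y(u)$. Each summand of $J_u$ is weakly lower semicontinuous, so the same inequality forces $|z_n|\to|y(u)|$. Theorem 1.1(d) yields (5). In particular, $y(\cdot)$ is completely continuous.

*Step 4.* For $0<s\le\min\{1,\Theta-t\}$, define the selection
$$\zeta_s(u)=\zeta(u)+s\chi(u)\big(y(u)-\zeta(u)\big).$$
Fix $u$, and write $x=\zeta(u)$, $\tau=t\chi(u)$ and $h=s\chi(u)$. Then $\|\zeta_s(u)-x\|\le h\le s$, and
$$\operatorname{dist}(\zeta_s(u),W(u))\le(1-h)e^{-\tau}\le e^{-\tau-h}.$$

Let $z$ minimize $J(u,\zeta_s(u),\tau+h,\cdot)$ on $W(u)$. Then $J_u(z)\le J_u(y(u))+4\kappa s$. By (5) and the sequential compactness of $M$, we have $\|z-y(u)\|\le\omega(s)$, where $\omega$ is independent of $u$ and $\omega(s)\to0$ as $s\to0$. Thus $\zeta_s(u)$ is within $h\omega(s)$ of $x+h(z-x)$. Since $\|z-x\|\le2\rho+e^{-\tau}$, inequality (4) gives
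$$\Phi(u,\zeta_s(u),\tau+h)\ge J_u(z)-\kappa h\omega(s)-\kappa h^2\ge\Phi(u,x,\tau)-\kappa s(\omega(s)+s).$$
Hence $(t+s,\zeta_s)\in\mathcal P$ for small $s$, contrary to Step 2. □

The second lemma takes the place of weak closedness. Note that the set $R$ in it may contain solutions.

**Lemma 2.2** *Let $R\subseteq\Omega\subseteq A$ be closed sets such that $\Omega\setminus R$ contains no solution of* (P)*. If a selection $\zeta_*$ on $A$ separates on $R$, then some selection on $A$ agrees with $\zeta_*$ on $R$ and separates on $\Omega$.*

*Proof* Let $\mathcal Z$ be the set of selections on $A$ that agree with $\zeta_*$ on $R$. Suppose that $\Omega$ meets $N(\zeta)$ for every $\zeta\in\mathcal Z$. The sets $N(\zeta)$ are compact, so Zorn's lemma gives a minimal closed set $K\subseteq\Omega$ meeting all of them. By minimality, $K\subseteq E$. Also $K\not\subseteq R$, because $N(\zeta_*)$ misses $R$.

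By Theorem 1.1(c), the identity of $K$ is weak-to-norm continuous at some $a\in K\setminus R$. This point lies in $E$ and is not a solution, so $f(a,a,w)=-2c<0$ for some $w\in S(a)$. By (A1)–(A3), there is $\rho\in(0,1/(4L)]$ such that each $u\in A\cap B(a,\rho)$ has a point $w_u\in S(u)$ with
$$f(u,x,w_u)\le-c\qquad\text{for all }x\in A\cap B(a,2\rho).\tag{6}$$

Put $M=K\cap B(a,\rho/2)$. Choose $U$, open in $K$, with $a\in U\subseteq M\setminus R$. By minimality, some $\zeta_0\in\mathcal Z$ separates on $K\setminus U$. Urysohn's lemma gives a weakly continuous $\chi:K\to[0,1]$ that vanishes on $K\setminus U$ and equals $1$ on a neighborhood of $K\cap N(\zeta_0)$ in $K$.

The closure $K_1$ of $\{\chi<1\}$ misses $N(\zeta_0)$. By (1), there is $\gamma>0$ with $f(u,\zeta_0(u),u)>2\gamma$ on $K_1$. The set
$$\{y-u\mid u\in K_1,\ y\in A,\ f(u,\zeta_0(u),y)\le2\gamma\}$$
is then weakly compact and does not contain $0$. Hence some seminorm $\pi=\max_{j\le k}|\ell_j|$ is at least $2\gamma+L$ on it. It follows that
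$$f(u,\zeta_0(u),y)+\pi(y-u)\ge2\gamma\qquad(u\in K_1,\ y\in A).\tag{7}$$

Choose $\Theta$ so large that
$$e^{-\Theta}\le\rho,\qquad\tfrac12c\rho\,\beta(\Theta)>L+\gamma+\sup_{A-A}\pi,\tag{8}$$
and let $\zeta$ be the selection on $M$ given by Lemma 2.1. We check that $f(u,\zeta(u),u)>0$ for all $u\in M$.

If $\chi(u)<1$, this follows from (3) with $y=u$, together with (7).

Let $\chi(u)=1$, and suppose that $f(u,\zeta(u),u)\le0$. By (2) and (8), $\zeta(u)\in B(a,2\rho)$. The point $y=u+\frac\rho2(w_u-u)$ belongs to $W(u)$. Convexity and (6) give $f(u,\zeta(u),y)\le-c\rho/2$. Now (3) yields
$$-\tfrac12c\rho\,\beta(\Theta)+\pi(y-u)\ge-L-\gamma,$$
which contradicts (8).

Finally, $\zeta=\zeta_0$ on the intersection of the closed sets $M$ and $(K\setminus U)\cup R$, since $\chi=0$ there. Extend $\zeta$ by $\zeta_0$ to $K\cup R$, and then to a selection on $A$. The result belongs to $\mathcal Z$ and separates on $K$, contrary to the choice of $K$. □

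*Proof of Theorem 2.1* By Lemma 2.2 with $R=\emptyset$, some selection $\zeta$ separates on $\partial O$. It is a compact self-map of $A$ with no fixed point on $\partial O$. The set $O$ is relatively norm open, and its norm boundary lies in $\partial O$. We may therefore define
$$\operatorname{ind}(f,S,O)=i(\zeta,O).$$

We prove (iv) and the independence of $\zeta$ together. Given a family as in (iv), define on $[0,1]\times A\subseteq\mathbb R\times X$
$$\tilde S(\lambda,u)=\{\lambda\}\times S_\lambda(u),\qquad\tilde f\big((\lambda,u),(\mu,x),(\nu,y)\big)=f_\lambda(u,x,y).$$
This pair is admissible and has no solution in $\Omega=[0,1]\times\partial O$. Let $\zeta_0$ and $\zeta_1$ be any selections that separate on $\partial O$ for the parameters $0$ and $1$. Extend them to a selection of $\tilde S$, and apply Lemma 2.2 with $R=\{0,1\}\times\partial O$. We obtain a compact homotopy without fixed points on $\partial O$, whose ends agree there with $\zeta_0$ and $\zeta_1$. Thus $i(\zeta_0,O)=i(\zeta_1,O)$. For a constant family, this shows that the index is well defined. For a general family, it is (iv).

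(i) If $O$ contains no solution, Lemma 2.2 gives a selection separating on $\overline O$. It has no fixed point there, so the index is $0$.

(ii) This is the equality $i(\zeta,A)=1$.

(iii) The closed set $\overline O\setminus(O_1\cup O_2)$ contains all three boundaries and no solution. Take a selection separating on it, and use the additivity of $i$.

(v) Let $\Sigma_n$ be the set of solutions in $O$ for $\lambda_n$. Let $\Sigma$ consist of all $u$ such that $(0,u)$ lies in the closure of $\bigcup_n\{1/n\}\times\Sigma_n$. This is a closed, possibly empty, subset of $\overline O$. By Theorem 1.1(a), it suffices to show that $\Sigma$ contains a solution for $\lambda_0$.

Suppose it does not. Then some selection $\zeta_{\lambda_0}$ separates on $\Sigma\cup\partial O$ for the parameter $\lambda_0$. By Theorem 1.1(b), it extends to a completely continuous map $(\lambda,u)\mapsto\zeta_\lambda(u)\in S_\lambda(u)$. As in (1), the set of pairs $(\lambda,u)$ at which separation fails is closed. Hence there is a closed neighborhood $G$ of $\Sigma\cup\partial O$ on which $\zeta_{\lambda_n}$ separates for all large $n$. By compactness, also $\Sigma_n\subseteq G$ for large $n$.

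Apply Lemma 2.2 to the problem with parameter $\lambda_n$, taking $\Omega=\overline O$ and $R=G\cap\overline O$. It gives a map without fixed points in $\overline O$ that agrees with $\zeta_{\lambda_n}$ on $\partial O$. Thus $i(\zeta_{\lambda_n},O)=0$.

On the other hand, $\zeta_{\lambda_n}\to\zeta_{\lambda_0}$ uniformly. The weakly lower semicontinuous function $\|u-\zeta_{\lambda_0}(u)\|$ is bounded away from zero on $\partial O$. So $i(\zeta_{\lambda_n},O)=i(\zeta_{\lambda_0},O)\ne0$ for large $n$, a contradiction. □

*Remark 2.1*

(i) If $S$ is single-valued, the solutions of (P) are its fixed points, and $\operatorname{ind}(f,S,O)=i(S,O)$.

(ii) Property (v) always applies with $O=A$. Thus *some* weak limit of solutions solves the limit problem, although others may not.

(iii) Assumption (A4) cannot be omitted. On the unit ball $A$ of $\ell_2$, the Lipschitz self-map $F(x)=(1-\|x\|,x_1,x_2,\dots)$ has no fixed point. With $S\equiv A$ and $f(u,x,y)=\langle x-F(x),y-x\rangle$, assumptions (A1)–(A3) hold and (P) has no solution.

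Arguments based on Kakutani's theorem normally require only upper semicontinuity of the operator. Here this is not enough, even when the data depend on a single real parameter.

*Example 2.1* In $\mathbb R\times\ell_2$, let $A=\{(a,v)\mid a\ge0,\ a+\|v\|\le1\}$ and $S\equiv A$. Put
$$D(0)=\Big\{p\in\ell_2\ \Big|\ \sum_n(1+1/n)^2p_n^2\le1\Big\},\qquad D(a)=\{(1+a)q(1/a)\}\quad(0<a\le1),$$
where $q:[1,\infty)\to\ell_2$ runs continuously through the unit quarter circle from $e_n$ to $e_{n+1}$ on $[n,n+1]$. Then $\operatorname{dist}((1+a)q(1/a),D(0))\to0$ as $a\downarrow0$. For $u=(a,v)$, define
$$f(u,x,y)=\max_{p\in D(a)}\langle(1,p),x-y\rangle.$$
Assumptions (A1), (A2) and (A4) hold. So does the upper half of (A3):
$$\limsup_n\ \sup_{x,y}\,[f(u_n,x,y)-f(u,x,y)]\le0\qquad\text{if }u_n\rightharpoonup u.$$

By the minimax theorem, a solution $(a,v)$ would maximize $\langle(1,p),\cdot\rangle$ on $A$ for some $p\in D(a)$. If $a=0$, then $\|p\|<1$, and the only maximizer is $(1,0)$. If $a>0$, then $\|p\|>1$, and every maximizer has first coordinate $0$. So (P) has no solution, although each problem with frozen $u$ is solvable.

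## 3 Applications

### 3.1 Quasivariational inequalities

For $u,x\in A$, let $T(u,x)\subseteq X^*$ be nonempty, convex and weak\* compact. Write $H$ for the Hausdorff distance. Throughout this subsection we assume that all values of $T$ lie in a fixed ball $B(0,b)$, and that
$$u_n\rightharpoonup u\quad\Longrightarrow\quad\sup_{x\in A}H(T(u_n,x),T(u,x))\to0.\tag{9}$$
Condition (9) is automatic if $T$ does not depend on $u$. Consider the problem

(QVI) Find $\bar x\in S(\bar x)$ and $\bar t\in T(\bar x,\bar x)$ such that $\langle\bar t,y-\bar x\rangle\ge0$ for all $y\in S(\bar x)$.

Put $\sigma(u,x,d)=\max_{t\in T(u,x)}\langle t,d\rangle$. The operator $T(u,\cdot)$ is

- *weakly monotone* if $\sigma(u,x,y-x)\le\sigma(u,y,y-x)$ for all $x,y$;
- *weakly quasimonotone* if $\sigma(u,x,y-x)>0$ implies $\sigma(u,y,y-x)\ge0$;
- *hemicontinuous* if $\limsup_{s\downarrow0}\sigma(u,x+s(y-x),y-x)\le\sigma(u,x,y-x)$ for all $x,y$.

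**Corollary 3.1** *Let $S$ satisfy* (A1)*, and assume one of the following.*

(a) *Each $T(u,\cdot)$ is weakly monotone and hemicontinuous on $A$.*

(b) *For some $r,c>0$, each $T(u,\cdot)$ is defined and weakly quasimonotone on $A+B(0,r)$. It is Lipschitz there for $H$, uniformly in $u$, and all elements of its values satisfy $c\le\|t\|\le b$.*

*Then the solutions $\bar x$ of* (QVI) *are exactly those of an admissible problem* (P)*. In particular,* (QVI) *is solvable and carries the index of Theorem 2.1.*

*Proof* By the minimax theorem, $x\in S(x)$ solves (QVI) if and only if $\sigma(x,x,y-x)\ge0$ for all $y\in S(x)$.

(a) Take the Lipschitz envelope
$$f(u,x,y)=\sup_{z\in A}\big[\sigma(u,z,y-z)-b\|x-z\|\big].$$
It is convex in $y$ and $b$-Lipschitz in each of $x$ and $y$. It satisfies (A3) by (9). Weak monotonicity gives $\sigma(u,z,y-z)\le\sigma(u,y,y-x)+b\|x-z\|$, and hence
$$\sigma(u,x,y-x)\le f(u,x,y)\le\sigma(u,y,y-x).\tag{10}$$
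In particular, $f(u,x,x)=0$.

Let $x_s=x+s(y-x)$ and $z_s=z+s(y-z)$. Then
$$\sigma(u,z_s,y-z_s)\ge(1-s)\sigma(u,z,y-z),\qquad\|x_s-z_s\|=(1-s)\|x-z\|.$$
Thus $f(u,x_s,y)\ge(1-s)f(u,x,y)$, which implies (A4).

By (10), solutions of (QVI) solve (P). Conversely, let $x$ solve (P), and let $y\in S(x)$. Applying (10) at the test point $x_s$ gives $\sigma(x,x_s,y-x)\ge0$ for $0<s\le1$. As in Minty's lemma, hemicontinuity yields $\sigma(x,x,y-x)\ge0$.

(b) Put
$$\Delta(u,x,d)=\sup_{t\in T(u,x)}\frac{\langle t,d\rangle}{\|t\|},\qquad f(u,x,y)=\Delta(u,x,y-x).$$
The function $\Delta$ has the same sign as $\sigma$, so the solution sets coincide. It is sublinear and $1$-Lipschitz in $d$. The map $t\mapsto t/\|t\|$ is Lipschitz on $\{\|t\|\ge c\}$. Hence (A3) holds, and for some $k$,
$$|\Delta(u,x,d)-\Delta(u,x',d)|\le k\|x-x'\|\,\|d\|.$$
This gives (A2).

To verify (A4), we suppress $u$. Let $d=y-x$, $x_s=x+sd$ and $v=\Delta(x,d)$, so that $|v|\le\|d\|$. Suppose first that $0<s\le1$ and $s\operatorname{diam}A<r$. If $s\|e\|\le r$ and $\Delta(x,d+e)>0$, then weak quasimonotonicity gives $\Delta(x_s+se,d+e)\ge0$. Therefore
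$$\Delta(x_s,d+e)\ge-ks\|e\|\,\|d+e\|.\tag{11}$$
Set $\theta=2ks\|d\|\,|v|$.

If $v\le0$, there are vectors $e$ with $\Delta(x,d+e)>0$ and $\|e\|$ arbitrarily close to $|v|$. So (11) yields $\Delta(x_s,d)\ge v-\theta$.

If $v>0$, then (11) applies whenever $\|e\|<v$, and it gives $\sigma(x_s,d+e)\ge-b\theta$. By the minimax theorem, some $t\in T(u,x_s)$ satisfies $\langle t,d\rangle-v\|t\|\ge-b\theta$. Hence $\Delta(x_s,d)\ge v-b\theta/c$.

Since $f(u,x_s,y)=(1-s)\Delta(x_s,d)$, assumption (A4) follows for these $s$. For the remaining $s$ it holds after enlarging $L$, because $f$ is bounded. □

We do not know whether (b) remains true without the Lipschitz condition or without the lower bound $c$.

### 3.2 Vector quasivariational inequalities

Let $Y$ be any real Banach space, and let $C\ne Y$ be a closed convex cone with nonempty interior. We consider the single-valued, fixed-cone case of the vector problem (QVI) of [8].

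**Corollary 3.2** *Let $S$ satisfy* (A1)*, let $r>0$, and let $F:A+B(0,r)\to L(X,Y)$ be Lipschitz for the operator norm. Assume that*

(i) *$F(x)(y-x)\notin-C$ implies $F(y)(y-x)\notin-\operatorname{int}C$, for all $x,y\in A+B(0,r)$;*

(ii) *there is $e\in\operatorname{int}C$ such that, for each $x\in A+B(0,r)$, some $d\in B(0,1)$ satisfies $F(x)d\in-e-C$.*

*Then there is $\bar x\in S(\bar x)$ with $F(\bar x)(y-\bar x)\notin-\operatorname{int}C$ for all $y\in S(\bar x)$.*

*Proof* The set $D=\{\xi\in Y^*\mid\xi\ge0\text{ on }C,\ \xi(e)=1\}$ is convex and weak\* compact. A vector $v$ lies in $-C$ if and only if $\max_{\xi\in D}\xi(v)\le0$. It lies in $-\operatorname{int}C$ if and only if this maximum is negative.

The operator $T(x)=\{\xi\circ F(x)\mid\xi\in D\}$ is bounded and Lipschitz, with convex weak\* compact values. It is weakly quasimonotone by (i). By (ii), the elements of its values have norm at least $1$. Apply Corollary 3.1(b). □

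*Remark 3.1* Condition (i) follows from the $C$-pseudomonotonicity used in [8,12], when that is imposed on $A+B(0,r)$. The corollary requires neither weak closedness of $Y\setminus-\operatorname{int}C$ nor the complete continuity of the operators $F(x)$ used in [5]. In exchange, it requires Lipschitz continuity and (ii).

### 3.3 Fixed points

**Corollary 3.3** *Let $A$ be a nonempty bounded closed convex subset of a Hilbert space. Let $G:A\times A\to2^A$ have nonempty closed convex values. Assume that $G$ satisfies* (9) *in place of $T$, and that*
$$H(G(u,x),G(u,y))\le\|x-y\|\qquad(u,x,y\in A).$$
*Then $\bar x\in G(\bar x,\bar x)$ for some $\bar x\in A$.*

*Proof* Let $T(u,x)=x-G(u,x)$. The support functions of $G(u,x)$ and $G(u,y)$ differ at $x-y$ by at most $\|x-y\|^2$. Hence $T(u,\cdot)$ is weakly monotone. It is also Lipschitz, and so hemicontinuous. Corollary 3.1(a), with $S\equiv A$, gives $\bar x$ and $v\in G(\bar x,\bar x)$ such that $\langle\bar x-v,y-\bar x\rangle\ge0$ on $A$. Take $y=v$. □

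In Hilbert space, this extends Browder's theorem on semicontractive maps [1] to multifunctions with noncompact convex values. The next example shows why the usual passage to a weak limit cannot prove it.

*Example 3.1* Let $A=B(0,2)\subseteq\ell_2$ and
$$G(x)=\{(1-\|x\|)e_1+v\mid v\perp e_1,\ \|v\|\le1\}.$$
This multifunction is nonexpansive and has closed convex values in $A$. The points $\pm e_n$, $n\ge2$, are fixed, but $0$ is not. Thus the solution set of an admissible problem can be nonconvex and not weakly closed.

### 3.4 Traffic networks

We consider a time-dependent version of the network in [8]. The paths $1,\dots,m$ are partitioned into sets $P_1,\dots,P_l$, one for each origin–destination pair. Path $s$ has a nonnegative capacity $\Gamma_s\in L^2[0,1]$. Let
$$A=\{x\in L^2([0,1],\mathbb R^m)\mid0\le x_s\le\Gamma_s\ \text{a.e., for all }s\}.$$
The demand $g:A\to L^2([0,1],\mathbb R^l)$ is assumed completely continuous, with $0\le g_j(u)\le\sum_{s\in P_j}\Gamma_s$. For instance, it may depend continuously on finitely many time averages of the flow.

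The possible costs at the flow $x$ form the set $T(x,x)$. Costs known only to lie between two bounds give order intervals in $L^2$, which are not norm compact unless the bounds coincide.

**Corollary 3.4** *Let $T$ satisfy the standing assumptions of Sect. 3.1 and either* (a) *or* (b) *of Corollary 3.1. Then there are $\bar x\in A$ and $\bar t\in T(\bar x,\bar x)$ such that, at almost every time, for all $j$ and all $q,s\in P_j$,*
$$\sum_{p\in P_j}\bar x_p=g_j(\bar x),\qquad\bar t_q<\bar t_s\ \Longrightarrow\ [\,\bar x_q=\Gamma_q\ \text{ or }\ \bar x_s=0\,].$$

*Proof* Let $S(u)=\{x\in A\mid\sum_{s\in P_j}x_s=g_j(u)\text{ for all }j\}$. Its values are nonempty, closed and convex, and its graph is weakly closed.

Let $x\in S(u)$ and $u'\in A$. At times when $g_j(u')<g_j(u)$, reduce the flows on $P_j$ proportionally. At times when $g_j(u')>g_j(u)$, distribute the difference in proportion to the unused capacities. This gives $x'\in S(u')$ with $|x'_s-x_s|\le|g_j(u')-g_j(u)|$ for $s\in P_j$. Hence (A1) holds, and Corollary 3.1 provides a solution $(\bar x,\bar t)$ of (QVI).

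Suppose the stated implication failed for some $q,s$ on a set of positive measure. Moving the amount $\min\{\bar x_s,\Gamma_q-\bar x_q\}$ from $s$ to $q$ on that set would give $y\in S(\bar x)$ with $\langle\bar t,y-\bar x\rangle<0$, a contradiction. □

The demands are met exactly, without the tolerances used in [8], and one cost vector serves for all pairs of paths. The lower bound in (b) holds automatically when the path costs are bounded below by a positive constant.
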